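# UNDECIDABILITY OF MESH INDEPENDENCE FOR DOUBLE SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For double saddle point systems with zero (3,3) block, the spectra produced by the block diagonal and block triangular preconditioners of Beik and Benzi are governed by one number $\gamma$. We prove that no algorithm can decide whether $\gamma$ stays away from zero under mesh refinement, even for constant five-point block stencils with Dirichlet truncation on a square. The question is already $\Sigma_2$-complete for one two-parameter family with a fixed (large) number of unknowns per node, whose matrices are all nonsingular and polynomially conditioned. If the leading block and the two Schur complements are uniformly well conditioned, then either mesh independence can be certified on a single grid or $\gamma=O(h^2)$, but it is undecidable which case holds. For conforming Stokes elements with discontinuous pressures on uniform meshes of a square, we show that inf-sup stability is decidable under no-slip conditions and undecidable under free-slip conditions.

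**Key words.** saddle point problems, preconditioning, mesh independence, inf-sup condition, undecidability

**AMS subject classifications.** 65F08, 65F10, 65N30, 03D35

## 1. Introduction.

This paper is about families of linear systems

$$
\mathscr Au\equiv\begin{bmatrix}A&B^T&C^T\\B&0&0\\C&0&0\end{bmatrix}\begin{bmatrix}x\\y\\z\end{bmatrix}=b, \tag{1.1}
$$

with $A$ symmetric positive definite, obtained by applying one discretization scheme on finer and finer grids. Mixed and hybrid finite element methods are a standard source of such systems [3, 6].

Let $S_B=BA^{-1}B^T$ and $S_C=CA^{-1}C^T$. Beik and Benzi [1] proposed the preconditioners

$$
\mathscr P_D=\begin{bmatrix}A&0&0\\0&S_B&0\\0&0&S_C\end{bmatrix},\qquad
\mathscr P_T=\begin{bmatrix}A&B^T&C^T\\0&-S_B&0\\0&0&-S_C\end{bmatrix},
$$

which treat the two constraints separately. They bounded the preconditioned spectra, except for their distance from the origin, which depends on a number $\gamma$. They suggested that further assumptions on the blocks might give a lower bound for it [1, Remarks 4.3 and 4.5]. For a nonzero (3,3) block they raised a similar question about a smallest nonzero singular value [1, Remark 4.9]. Later work has produced universal bounds for nested Schur complements in the block tridiagonal case [5, 17] and has studied block diagonal preconditioners for arrow-shaped systems [2].

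One would like a criterion that reads the stencils of $A$, $B$ and $C$ and tells whether $\gamma$ is bounded below independently of the mesh. In its absence, one relies on Fourier analysis or on experiments with a few meshes. We prove that no effective criterion exists, and that both substitutes can fail.

* For five-point block stencils of one fixed size, with $A=I$, mesh independence is strictly harder to decide than the halting problem. It remains undecidable under the promise that either $\gamma\ge0.9$ on every grid or $\gamma=O(h^2)$ (Theorem 3.3 and Corollary 3.4).
* For five-point block stencils with $A$, $S_B$ and $S_C$ uniformly well conditioned, mesh independence has a finite certificate whenever it holds. It is still undecidable (Theorems 4.1 and 4.3).
* For Stokes elements with discontinuous pressures on uniform meshes of a square, inf-sup stability is decidable with no-slip walls and undecidable with free-slip walls (Theorems 5.1 and 5.3).

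Two lines of earlier work are closest to ours. Cubitt, Perez-Garcia and Wolf [9] proved that the spectral gap of quantum spin systems is undecidable; see also [20]. Their matrices have order exponential in the number of sites, so that one basis vector can store a whole tape. Ours are sparse matrices of order proportional to the number of sites. Gamarnik [11] embedded counter machines in random walks on an orthant, with separate transition rules on each face. We also use coordinates as counters, together with Minsky's prime encoding [15], but our stencils are not modified at the boundary. Finally, the classical theory of finite sections reduces stability on a square to the invertibility of quarter-plane Toeplitz operators [4, Chapter 8], without giving a procedure for deciding the latter.

Section 2 fixes the setting. Section 3 proves the main theorem, and section 4 treats well conditioned blocks. Stokes elements are the subject of section 5, and section 6 concludes.

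## 2. Grid families.

Unless marked otherwise, $\|\cdot\|$ is the Euclidean or spectral norm. We write $\sigma_{\min}(Z)=\min_{\|y\|=1}\|Zy\|$, and $\bar\sigma_{\min}(Z)$ for the smallest nonzero singular value. The symbol $\asymp$ denotes equality up to positive factors independent of the grid.

Put
$$
T=\begin{bmatrix}B\\C\end{bmatrix},\qquad \mathscr S=TA^{-1}T^T,\qquad \mathscr S_D=\operatorname{diag}(S_B,S_C).
$$
The matrix $\mathscr A$ is nonsingular if and only if $T$ has full row rank. In that case we set $\gamma=\lambda_{\min}(\mathscr S_D^{-1}\mathscr S)$, and otherwise $\gamma=0$. The following facts are essentially contained in [1, Theorems 4.1 and 4.4].

**Proposition 2.1.** *Let $\mathscr A$ be nonsingular. The extreme eigenvalues of $\mathscr S_D^{-1}\mathscr S$ are $\gamma$ and $2-\gamma$. Apart from $1$, the eigenvalues of $\mathscr P_T^{-1}\mathscr A$ are the eigenvalues $\mu$ of $\mathscr S_D^{-1}\mathscr S$, and those of $\mathscr P_D^{-1}\mathscr A$ are the numbers $(1\pm\sqrt{1+4\mu})/2$.*

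*Proof.* Let $Y=\mathscr S_D^{-1/2}TA^{-1/2}$. The two diagonal blocks of $YY^T$ are identities, so its spectrum is symmetric about $1$. The matrix $\mathscr P_D^{-1}\mathscr A$ is similar to $\left[\begin{smallmatrix}I&Y^T\\Y&0\end{smallmatrix}\right]$. The matrix $\mathscr A\mathscr P_T^{-1}$ is block triangular with diagonal blocks $I$ and $\mathscr S\mathscr S_D^{-1}$. □

In particular, the Uzawa-type stationary iteration defined by $\mathscr P_T$ has convergence factor $1-\gamma$. If $A=I$ and $B$, $C$ have full row rank, then

$$
\gamma=\min\frac{\|v+w\|^2}{\|v\|^2+\|w\|^2}=1-\cos\theta. \tag{2.1}
$$

Here $v\in\operatorname{range}(B^T)$ and $w\in\operatorname{range}(C^T)$ are not both zero, and $\theta$ is the smallest angle between these two spaces.

For $N\ge2$ let $G_N=\{0,\dots,N-1\}^2$ and $h=1/N$. For $i=1,2$, the truncated shift $J_i$ maps the coordinate vector of $x\in G_N$ to that of $x+e_i$, or to zero if $x+e_i\notin G_N$. A *five-point family* is a sequence of matrices

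$$
Z_N=Z_{(0)}\otimes I+\sum_{i=1}^2\bigl(Z_{(i)}\otimes J_i+Z_{(-i)}\otimes J_i^T\bigr), \tag{2.2}
$$

where the five coefficient matrices are rational and independent of $N$. Thus the same stencil is used at every node, and values outside the grid are zero. When $A$, $B$, $C$ are five-point families, we call (1.1) *mesh independent* if $\liminf_{N\to\infty}\gamma_N>0$.

It is convenient to work first in a larger class. A *shift polynomial* is a finite sum $Z=\sum_wZ_w\otimes w$ with rational matrix coefficients, where the $w$ are words in $J_1,J_2,J_1^T,J_2^T$. Shift polynomials can detect the boundary, since $I-J_iJ_i^T$ projects onto $\{x_i=0\}$ and $I-J_i^TJ_i$ projects onto $\{x_i=N-1\}$. Higman's linearization [12] brings them back to the form (2.2).

**Lemma 2.2.** *Given a shift polynomial $Z$ and a rational $\eta>0$, one can compute a five-point family $\tilde Z$ such that*

$$
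\tilde Z=E\begin{bmatrix}Z&0\\0&I\end{bmatrix}F,\qquad F=\begin{bmatrix}I&0\\-K&I\end{bmatrix},\qquad \|K\|\le\eta, \tag{2.3}
$$

*where $E$, $E^{-1}$ and $K$ are shift polynomials. For a fixed set of words, $\tilde Z$ is affine in the coefficients of $Z$. Formula (2.3) also holds if one or both shifts are made cyclic.*

*Proof.* Let $\mathcal W$ be the set of nonempty suffixes of the words of $Z$, and let $\epsilon=\eta/(1+|\mathcal W|)$. If $y$ is the argument of $Z$, put $a_\emptyset=\epsilon y$ and introduce an unknown $a_w$ of the same size for each $w\in\mathcal W$. The block rows of $\tilde Z$ are
$$
\epsilon^{-1}\sum_wZ_wa_w\qquad\text{and}\qquad a_w-Ja_{w'}\quad(w=Jw'\in\mathcal W),
$$
where $J$ is the first letter of $w$. Set $Ky=(\epsilon wy)_{w\in\mathcal W}$ and $a'=a-Ky$. The rows become $Zy+Xa'$ and $Ua'$, where $X$ and $U$ are shift polynomials and $U$ is block unit triangular. Take $E=\left[\begin{smallmatrix}I&X\\0&U\end{smallmatrix}\right]$. □

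Shift polynomials are bounded uniformly in $N$. Hence $\sigma_{\min}(\tilde Z_N)\asymp\min\{1,\sigma_{\min}(Z_N)\}$, and the same holds for $\bar\sigma_{\min}$.

## 3. Undecidability of mesh independence.

Number the Turing machines effectively by $\nu=1,2,\dots$. We say that a machine, run on the empty tape, *rings* at step $j$ if it then prints a distinguished symbol. Let $f(\nu,j)=1$ if machine $\nu$ rings at step $j$, and $f(\nu,j)=0$ otherwise.

Recall that a set is $\Sigma_2$ if it can be defined by a condition $\exists i\,\forall j\,R$ with $R$ decidable. The set of machines that ring only finitely often is $\Sigma_2$-complete, being a form of the finiteness problem [16, Chapter IV].

### 3.1. Selecting a machine with one coefficient.

Since the stencil size is to be fixed, the index $\nu$ must enter through a coefficient. We simulate all machines and use a parameter $\tau=1/\nu$ to cancel the output of all but one.

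A *register machine* has finitely many registers with values in $\mathbb N=\{0,1,\dots\}$ and finitely many instructions. An instruction either increments a register and jumps, or tests a register, decrements it if it is positive, and jumps according to the outcome. Such machines are universal [15].

**Lemma 3.1.** *There is a register machine that runs forever from zero registers and whose instructions are labelled by $5\times5$ matrices, with the following properties. The labels are affine in $\tau$ with integer coefficients, and have $1$-norm at most $2$ for $\tau\in[0,1]$. Let $\xi_k$ be obtained from $\xi_0=(1,0,0,0,0)^T$ by applying in turn the labels of the first $k$ instructions executed, and let $s_k$ be its last entry. There is a computable sequence $1\le t_1<t_2<\cdots$ such that, for $\tau=1/\nu$,*

$$
|s_k|=f(\nu,j)\,\frac{(\nu-1)!\,(j-\nu)!}{\nu^{\,j-1}}\qquad\text{if } j\ge\nu\text{ and } t_j\le k<t_{j+1}. \tag{3.1}
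$$

*Proof.* Write $\xi=(u,a,b,r,s)$ and consider the five linear maps
$$
a\leftarrow u,\qquad b\leftarrow a,\qquad a\leftarrow a-\tau b,\qquad r\leftarrow r+a,\qquad (r,s)\leftarrow(0,r).
$$
The second map, followed by $i$ copies of the third, multiplies $a$ by $1-i\tau$.

We apply these maps in stages $j=1,2,\dots$. At stage $j$, do the following for each $l\le j$ with $f(l,j)=1$: set $a\leftarrow u$, multiply $a$ by $1-i\tau$ for every $i\in\{1,\dots,j\}\setminus\{l\}$, and add $a$ to $r$. End the stage with the fifth map. Then
$$
s=\sum_{l=1}^jf(l,j)\prod_{1\le i\le j,\ i\ne l}(1-i\tau),
$$
and $s$ keeps this value until the next stage ends. For $\tau=1/\nu$ and $j\ge\nu$, only the term $l=\nu$ can be nonzero. Its modulus is given by (3.1).

The sequence of names of the maps is computable and does not depend on $\tau$. Hence some register machine produces it, by executing a designated instruction each time a given map is due. Label those instructions by their maps and all others by $I$. Let $t_j$ be the time at which stage $j$ ends. □

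For fixed $\nu$, the fraction in (3.1) tends to infinity with $j$.

### 3.2. Placing the computation on the grid.

An *automaton* consists of finitely many states and rules. A *configuration* is a pair $(q,x)$, where $q$ is a state and $x\in G_N$. A rule specifies states $q$ and $q'$, a move $d\in\mathbb Z^2$, a weight matrix $L$, and a test made of conditions $x_i=0$ or $x_i>0$. It carries a vector $\xi$ at $(q,x)$ to the vector $L\xi$ at $(q',x+d)$, provided that $x$ passes the test and $x+d\in G_N$. The sum $W$ of these linear maps over all rules is a shift polynomial.

**Lemma 3.2.** *There are a shift polynomial $W$, affine in $\tau$, a coordinate vector $\mathbf e_*$ located at the grid point $(1,0)$, constants $c$ and $g>1$, and computable integers $c_k\geq0$ with the following properties. For all $\tau\in[0,1]$ and $N\ge2$, the matrix $I-W_N$ is invertible with $\|(I-W_N)^{-1}\|\le N^c$. The vector $v_N=(I-W_N)^{-1}\mathbf e_*$ satisfies*

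$$
\max_{k\le k_N}g^k|s_k|\ \le\ \|v_N\|\ \le\ 10+\sum_{k\le k_N}c_k|s_k|, \tag{3.2}
$$

*where $k_N$ is an integer with $6^{k_N}<N\le g^{k_N+1}$.*

*Proof.* We proceed in three steps.

*Step I: the automaton.* Assign distinct primes $p_i\ge5$ to the registers in Lemma 3.1. If the registers hold the values $r_i$ after $k$ instructions, encode them as
$$
\omega_k=6^k\prod_ip_i^{r_i}.
$$
With $g=6\max_ip_i$ we have $6^k\le\omega_k\le g^k$. An increment multiplies the code by $6p_i$. A test multiplies it by $6/p_i$ if it is divisible by $p_i$, and by $6$ otherwise.

Each such operation is carried out by a *routine* with its own states. The routine starts in its entry state, whose rules apply only at points $(\omega,0)$ with $\omega>0$. It then makes two passes.

* The first pass repeats the move $(-1,1)$ until $x_1=0$. It records in the state the number of moves modulo a fixed integer.
* This residue selects a ratio $\alpha/\beta$ of positive integers with $\beta\mid\omega$. The second pass repeats the move $(\alpha,-\beta)$ until $x_2=0$.

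The routine then passes to the appropriate entry state at $(\omega',0)$, where $\omega'=\alpha\omega/\beta$. It visits at most $2\omega+3\le5\omega$ configurations. It stays in $G_N$ exactly when $\omega,\omega'<N$.

Take one *main routine* for each instruction. Add a *halving routine*, which returns to its own entry state with $\omega'=\omega/2$ if $\omega$ is even, and stops after the first pass if $\omega$ is odd. Put $\delta=1/(4g)$ and $\Lambda=4g^2$. All rules have weight $I_5$, with three exceptions.

* The rule that starts a main routine has weight $\delta L$, where $L$ is the label of its instruction.
* Each main entry state has a second rule, which leads to the halving entry state at the same point. Its weight is the projection onto the last coordinate.
* The rule that starts the halving routine has weight $\Lambda I_5$.

Let $\mathbf e_*$ be the vector $\xi_0$ placed in the entry state of the first instruction at $(1,0)$.

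*Step II: conditioning.* Consider a path of rules from an arbitrary configuration. Each pass decreases a coordinate, so the path reaches an entry state or ends within $2N+2$ steps. A main routine raises the exponent of $2$ in $\omega$ by one, and the halving routine lowers it by one. No rule leads from the halving routine to a main routine. Hence the path starts at most $1+\log_2N$ routines of each kind, and its length is $O(N\log N)$. In particular, $W_N$ is nilpotent.

The $1$-norms of the weights leaving a configuration sum to at most $2$ at a main entry, at most $\Lambda$ at the halving entry, and at most $1$ elsewhere. Therefore $\|W_N^i\|_1\le(2\Lambda)^{1+\log_2N}$ for all $i$. Since $W_N$ has order $O(N^2)$, summing the Neumann series gives the bound $N^c$.

*Step III: the vector $v_N$.* Let $k_N$ be the largest $k$ for which $\omega_0,\dots,\omega_k<N$. Then $6^{k_N}<N\le g^{k_N+1}$.

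The vector $v_N=\sum_iW_N^i\mathbf e_*$ is the sum of a main path and of side paths. The main path follows the register machine and carries $\delta^k\xi_k$ at its $k$th entry, for $0\le k\le k_N$. Its total $1$-norm is at most $\sum_k5g^k(2\delta)^k=10$.

The $k$th side path starts at $(\omega_k,0)$ with last entry $\delta^ks_k$ and halves the code $k$ times. Its total $1$-norm is at most $c_k|s_k|$, where $c_k=5(k+1)g^k\Lambda^{k+1}$. This proves the upper bound.

The same side path reaches the halving entry at $(\omega_k/2^k,0)$ with value $(\Lambda\delta)^ks_k=g^ks_k$. No other side path visits this configuration, because the exponent of $3$ in the code identifies $k$. This proves the lower bound. □

### 3.3. The main theorem.

Let $\operatorname{it}_N$ be the largest number of steps, over all right-hand sides, that MINRES preconditioned by $\mathscr P_D$ needs to halve the residual in the norm it minimizes. Exact arithmetic is assumed.

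**Theorem 3.3.** *There are five-point families $B(\tau,\rho)$ and $C$ of fixed block sizes, with $B$ affine in $(\tau,\rho)\in[0,1]^2$, and a computable sequence of rationals $\rho_\nu\in(0,1]$, such that (1.1) with $A=I$ has the following properties.*

*For all values of the parameters:*

(a) *Every $\mathscr A_N$ is nonsingular, with condition number at most $N^{c'}$ for an absolute constant $c'$.*

(b) *If the grid is made periodic in one or both directions, the smallest angle between the ranges of $B^T$ and $C^T$ satisfies $1-\cos\theta\ge0.9$ for every $N$.*

*For $(\tau,\rho)=(1/\nu,\rho_\nu)$:*

(c) *If machine $\nu$ rings finitely often, then $\inf_N\gamma_N>0$ and $\operatorname{it}_N$ is bounded. Otherwise $\gamma_N\to0$ and $\operatorname{it}_N\to\infty$.*

(d) *If machine $\nu$ does not ring in its first $j_0$ steps, then $\gamma_N\ge0.9$ for all $N\le6^{j_0}$.*

(e) *If machine $\nu$ rings at all sufficiently late steps, then $\gamma_N=O(N^{-2})$.*

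*Proof.* We first construct shift polynomials, then reduce them to five-point form, and finally treat MINRES.

*Step I.* Let $R$ map the coordinate vector of the corner $(0,0)$ to $\mathbf e_*$, and all other coordinate vectors of $\mathbb R^{G_N}$ to zero. It is a shift polynomial containing the factor $(I-J_1J_1^T)(I-J_2J_2^T)$. Set
$$
B'=[\,-\rho R\quad I-W\,],\qquad C'=[\,I\quad 0\,].
$$
By Lemma 3.2, the square matrix with block rows $B'$ and $C'$ has a polynomially bounded inverse.

The kernel of $B'$ is the graph of $M=\rho(I-W)^{-1}R$, and $\|M\|=\rho\|v_N\|$. The orthogonal projection of $C'^Tz$ onto this graph has squared norm $z^T(I+M^TM)^{-1}z$. Thus the smallest angle $\theta'$ between the two row spaces satisfies $\sin^2\theta'=(1+\rho^2\|v_N\|^2)^{-1}$. For $\gamma_N'=1-\cos\theta'$ we obtain

$$
\frac{1}{2(1+\rho^2\|v_N\|^2)}\le\gamma'_N\le\frac1{1+\rho^2\|v_N\|^2},\qquad \gamma_N'\ge1-\rho\|v_N\|. \tag{3.3}
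$$

Take $\tau=1/\nu$ and
$$
\rho=\rho_\nu=\frac1{100}\Bigl(10+\sum_{k<t_\nu}2^kc_k\Bigr)^{-1}.
$$
We combine (3.1), (3.2) and (3.3).

* If machine $\nu$ rings finitely often, then $s_k=0$ for large $k$. Hence $\|v_N\|$ is bounded and $\inf_N\gamma_N'>0$.
* If it rings infinitely often, then $|s_k|\ge1$ for infinitely many $k$. Since $k_N\to\infty$, we get $\|v_N\|\to\infty$ and $\gamma'_N\to0$.
* In case (e), $|s_k|\ge1$ for all large $k$. Hence $\|v_N\|\ge g^{k_N}\ge N/g$ for large $N$, and $\gamma_N'=O(N^{-2})$.
* In case (d), $k_N<j_0$. Since $t_j\ge j$, we have $s_k=0$ for $t_\nu\le k\le k_N$. Together with $|s_k|\le2^k$, this gives $\rho\|v_N\|\le0.01$ and $\gamma_N'\ge0.99$.

If either shift is cyclic, then $R=0$ and the two row spaces are orthogonal.

*Step II.* Apply Lemma 2.2 to $B'$ with $\eta=0.01$, and put $\tilde C=[\,C'\ \ 0\,]$, so that $\tilde CF=\tilde C$. The new row spaces are
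$$
F^T\bigl(\operatorname{range}(B'^T)\oplus\mathcal X\bigr)\qquad\text{and}\qquad F^T\bigl(\operatorname{range}(C'^T)\oplus\{0\}\bigr),
$$
where $\mathcal X$ is the space of auxiliary unknowns. The orthogonal summand $\mathcal X$ does not change the minimum in (2.1). The map $F^T$ changes it by a factor between $1.01^{-4}$ and $1.01^4$. The inverse of the stacked constraint matrix remains polynomially bounded, uniformly in $\tau$ and $\rho$.

Let $B$ and $C$ be the direct sums of these two five-point families with
$$
B''=[\,I\quad0\,],\qquad C''=\bigl[\,\tfrac1{40}(J_1+J_1^T)\quad I\,\bigr],
$$
which act on two further unknowns per node. This last pair has $1-\cos\theta\ge0.95$, also on periodic grids. For a direct sum, the quantity in (2.1) is the smaller of the two values.

This proves (b), (d), (e) and the statements about $\gamma_N$ in (c). Part (a) follows because the eigenvalues of $\mathscr A_N$ are $(1\pm\sqrt{1+4\sigma^2})/2$, where $\sigma$ runs over the singular values of the square matrix $T_N$.

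*Step III.* If $\inf_N\gamma_N>0$, Proposition 2.1 and the standard MINRES estimate bound $\operatorname{it}_N$.

Suppose that $\gamma_N\to0$, and fix $k$. The symmetrically preconditioned matrix has an eigenvalue $\lambda_N\to0$. The pair $(B'',C'')$ contributes the values
$$
\mu=1+\frac{|\zeta_j|}{\sqrt{1+\zeta_j^2}},\qquad \zeta_j=\frac1{20}\cos\frac{j\pi}{N+1},\qquad 1\le j\le N,
$$
which become dense in an interval. We can therefore choose $k+1$ further eigenvalues that converge to distinct nonzero limits.

Take an initial residual with component $1$ along a unit eigenvector for $\lambda_N$, and component $(k+1)^{-1/2}$ along a unit eigenvector for each of the others. Its norm is $\sqrt2$. The MINRES polynomial $\phi_N$ after $k$ steps has degree at most $k$ and satisfies $\phi_N(0)=1$. Since the residual does not grow, $|\phi_N|\le\sqrt{2(k+1)}$ at the $k+1$ chosen eigenvalues.

By Lagrange interpolation, the coefficients of $\phi_N$ stay bounded, so $\phi_N(\lambda_N)\to1$. The relative residual is thus at least $2^{-1/2}-o(1)$. Hence $\operatorname{it}_N>k$ for all large $N$. □

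**Corollary 3.4.** *Consider the family of Theorem 3.3 with rational parameters.*

(i) *The set of parameters for which it is mesh independent is $\Sigma_2$-complete.*

(ii) *No algorithm distinguishes the parameters with $\gamma_N\ge0.9$ for all $N$ from those with $\gamma_N=O(N^{-2})$.*

(iii) *There is no computable function $N_0(\tau,\rho)$ such that $\gamma_N\ge0.9$ for all $N\le N_0$ implies mesh independence.*

*Proof.* Mesh independence says that there is an integer $i$ with $\gamma_N\ge1/i$ for all $N\ge i$. Each of these inequalities can be decided in rational arithmetic, so the set is $\Sigma_2$. It is complete by part (c) of the theorem.

From any machine we can compute another that simulates it silently and, if it halts, rings at every later step. By (d) and (e), an algorithm as in (ii) would solve the halting problem. A function as in (iii) would provide such an algorithm. □

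**Remark 3.5.** By (i), neither mesh independence nor its failure admits a complete system of mechanically checkable certificates. For a concrete instance, let machine $\nu$ search for a contradiction in ZFC set theory and ring forever once it finds one. If ZFC is consistent, then $\gamma_N\ge0.9$ on every grid. By Gödel's second incompleteness theorem, ZFC then cannot prove that this family is mesh independent.

## 4. Well conditioned blocks.

In Theorem 3.3 the matrix $S_B$ becomes ill conditioned under refinement. We now exclude this. Five-point families $A,B,C$ have *well conditioned blocks* if, for some $\kappa$, the spectra of $A$, $S_B$ and $S_C$ lie in $[1/\kappa,\kappa]$ for all $N$. Writing $\ell_N=\lambda_{\min}(T_NT_N^T)$, we then have

$$
\kappa^{-2}\ell_N\le\gamma_N\le\kappa^2\ell_N. \tag{4.1}
$$

The next result applies the standard IMS localization formula [10]. Related finite-size estimates are known for spin chains [13] and band operators [14].

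**Theorem 4.1.** *Assume well conditioned blocks, and let $t$ be a rational upper bound for the sum of the norms of the five coefficients of $T$. Then*

$$
|\ell_N-\ell_M|\le\frac{20\,t^2}{(M-2)^2}\qquad(N\ge M\ge3). \tag{4.2}
$$

*The family is mesh independent if and only if $\ell_M>20t^2/(M-2)^2$ for some $M\geq3$. Otherwise $\gamma_N=O(N^{-2})$.*

*Proof.* Let $r=\lfloor(M-1)/2\rfloor$. Put $\varphi(s)=\cos(\pi s/2)$ for $|s|\le1$ and $\varphi(s)=0$ otherwise. For $a\in\mathbb Z^2$ define
$$
\chi_a(x)=\varphi(x_1/r-a_1)\,\varphi(x_2/r-a_2).
$$
Then $\sum_a\chi_a^2=1$. The vector $(\chi_a(x))_a$ moves with speed $\pi/(2r)$ along either axis. Hence
$$
d(x,x'):=\sum_a\bigl(\chi_a(x)-\chi_a(x')\bigr)^2\le\pi^2/r^2\qquad\text{if } \|x-x'\|_1\le2.
$$

The blocks $H(x,x')$ of $H=T_NT_N^T$ vanish for all other pairs, and their norms sum to at most $t^2$ in each row. Therefore
$$
\sum_a\|T_N^T\chi_ay\|^2=y^THy-\frac12\sum_{x,x'}d(x,x')\,y_x^TH(x,x')y_{x'}\le y^THy+\frac{\pi^2t^2}{2r^2}\|y\|^2.
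$$

Each $\chi_ay$ is supported in a rectangle with at most $2r-1\le M-2$ points per side. We can translate this rectangle into $G_M$ so that it touches exactly the same sides of the grid. The norm of the image under $T^T$ is unchanged, so $\|T_N^T\chi_ay\|^2\ge\ell_M\|\chi_ay\|^2$. Summing over $a$ gives $\ell_M\le\ell_N+\pi^2t^2/(2r^2)$.

The same argument, with the same $r$, applies with the two grids exchanged. Since $r\ge(M-2)/2$, this proves (4.2). Thus $\ell_N$ has a limit $\ell_\infty$, and $|\ell_\infty-\ell_M|\le20t^2/(M-2)^2$. The remaining claims follow from (4.1). □

In this class, one sufficiently fine experiment proves mesh independence whenever it holds. We now show that one cannot know when to stop looking for that experiment.

**Lemma 4.2.** *From a Turing machine one can compute shift polynomials $Z$ and $Z'$ with the following properties.*

(a) *Every $Z_N$ is injective. If the machine halts, then $\inf_N\sigma_{\min}(Z_N)>0$. Otherwise $\sigma_{\min}(Z_N)\le2^{2-N}$.*

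(b) *If the machine does not halt, then $\bar\sigma_{\min}(Z'_N)\ge1/2$ for all $N$. Otherwise $\bar\sigma_{\min}(Z'_N)\le2^{2-N}$ for all large $N$.*

*Proof.* By Minsky's construction [15], we can compute a deterministic automaton on $\mathbb N^2$, with moves in $\{-1,0,1\}^2$, whose run from the corner reaches a designated state exactly when the machine halts. Let it move by $(1,0)$ forever in that state. By including a step counter in the simulation, we ensure that the run is unbounded in either case. It then never repeats a configuration.

Give all rules the scalar weight $\epsilon=1/(2r)$, where $r$ is the number of rules. Then $\|W_N\|\le1/2$. Let $\mathbf e_0$ be the coordinate vector of the initial configuration, and let $\Pi_0=\mathbf e_0\mathbf e_0^T$. Let $\Pi_h$ project onto the designated state, and let $\Pi_f$ project onto the configurations with $\max_ix_i=N-1$. All three are shift polynomials. Put
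$$
Y=I-\Pi_0-W,\qquad Z=\begin{bmatrix}Y\\\Pi_h+\Pi_f\end{bmatrix},\qquad Z'=\begin{bmatrix}Y\\\Pi_h\Pi_f\end{bmatrix}.
$$

The vector $v=(I-W)^{-1}\mathbf e_0$ has entry $\epsilon^k$ at the $k$th configuration of the run, until the run first leaves $G_N$. Its other entries are zero. Thus $1\le\|v\|\le2$, $Yv=0$ and $0<\|\Pi_fv\|\le2^{2-N}$. For any $y$, with $y_0=\mathbf e_0^Ty$,

$$
\|y-y_0v\|=\|(I-W)^{-1}Yy\|\le2\|Yy\|. \tag{4.3}
$$

Let $P$ be the lower block of $Z$ or of $Z'$, and let $\alpha=\|Pv\|\le4$. By (4.3), $|y_0|\alpha\le\|Py\|+4\|Yy\|$ and $\|y\|\le2|y_0|+2\|Yy\|$. If $\alpha>0$, it follows that $\sigma_{\min}$ of the stacked matrix lies in $[\alpha/18,\alpha]$. If $\alpha=0$, the kernel is spanned by $v$, and (4.3) gives $\bar\sigma_{\min}\ge1/2$.

Suppose that the designated state is first reached at time $k$. Then $\alpha\ge\epsilon^k$ for $Z$ on every grid, while $0<\alpha\le2^{2-N}$ for $Z'$ on all large grids. If the state is never reached, then $0<\alpha\le2^{2-N}$ for $Z$ and $\alpha=0$ for $Z'$. □

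**Theorem 4.3.** *Mesh independence is undecidable for five-point families with well conditioned blocks and arbitrary block size. This holds even if $A=I$, $S_C=I$ and every $\mathscr A_N$ is nonsingular.*

*Proof.* Linearize $Z$ from Lemma 4.2, and set $B=[\,\tilde Z^T\ \ I\,]$ and $C=[\,0\ \ I\,]$. Then $S_B=I+\tilde Z^T\tilde Z$ and $S_C=I$. Subtracting the second block row of $T$ from the first shows that $\ell_N\asymp\min\{1,\sigma_{\min}(Z_N)^2\}$. Now use (4.1) and Lemma 4.2(a). □

**Remark 4.4.** The positive lower bounds in Theorem 4.3 can be very small. This is unavoidable, because (4.2) computes $\ell_\infty$ to any prescribed absolute accuracy.

**Remark 4.5.** By Lemmas 2.2 and 4.2(b), the five-point families $C$ with $\liminf_N\bar\sigma_{\min}(C_N)>0$ are not recursively enumerable. For $A=I$, this singular value is the quantity whose behavior under refinement is called for in [1, Remark 4.9].

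## 5. Inf-sup stability of Stokes elements.

We now turn to discretizations of a fixed differential equation. By scaling, we may take the domain $\Omega_N=(0,N)^2$, divided into unit cells. As usual, $\mathbb P_k$ and $\mathbb Q_k$ denote the polynomials of total degree at most $k$ and of degree at most $k$ in each variable.

An *element* consists of polynomial spaces $V\supset\mathbb Q_1^2$ and $Q\supset\mathbb P_0$ on the unit cell, given by bases with rational coefficients. Pressures belong to $Q$ on each cell and may be discontinuous. Velocities belong to $V$ on each cell and are continuous.

We require the usual local structure. The basis functions of $V$ glue to a translation invariant basis of the velocities. Each member is attached to a vertex, an edge or a cell, and is supported on the cells containing that entity. A velocity vanishes on an edge exactly when its coefficients at that edge and its endpoints vanish.

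Let $V_N$ consist of the velocities with $v=0$ on $\partial\Omega_N$ (*no-slip*), or of those with zero normal component there (*free-slip*). The element is *stable* if $\liminf_N\beta_N>0$, where
$$
\beta_N=\inf_{q\neq0,\ \int q=0}\ \sup_{0\ne v\in V_N}\frac{(\operatorname{div}v,q)}{\|\nabla v\|_{L^2}\,\|q\|_{L^2}}.
$$
Let $K_N$ be the space of pressures orthogonal to $\operatorname{div}V_N$. Taking the infimum over $q\perp K_N$ instead gives the reduced constant $\bar\beta_N$, which is computed in the numerical inf-sup test [7].

### 5.1. No-slip walls.

**Theorem 5.1.** *There is an algorithm that decides whether a given element is stable under no-slip conditions.*

*Proof.* We reduce stability to an algebraic condition and then decide that condition.

*Step I.* We claim that the element is stable if and only if $K_M$ consists of the constants for some $M\ge2$. Necessity is clear. Sufficiency is Stenberg's macroelement argument [18], combined with Verfürth's device [19], which we recall.

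Let $N\ge M$, let $q$ have mean zero, and put
$$
|q|_*=\sup_{v\in V_N}\frac{(\operatorname{div}v,q)}{\|\nabla v\|},\qquad [q]^2=\sum_{\mathcal B}\|q-\bar q_{\mathcal B}\|_{L^2(\mathcal B)}^2 .
$$
The sum runs over all $M\times M$ blocks of cells, and $\bar q_{\mathcal B}$ is the mean over $\mathcal B$. Below, $c$ denotes constants independent of $N$.

By assumption, each block supports a no-slip velocity $v_{\mathcal B}$ with
$$
(\operatorname{div}v_{\mathcal B},q)=\|q-\bar q_{\mathcal B}\|_{L^2(\mathcal B)}^2,\qquad \|\nabla v_{\mathcal B}\|\le c\|q-\bar q_{\mathcal B}\|_{L^2(\mathcal B)}.
$$
Each cell lies in at most $M^2$ blocks. Testing with $\sum_{\mathcal B}v_{\mathcal B}$ gives $[q]\le c|q|_*$.

Choose $w\in H_0^1(\Omega_N)^2$ with $\operatorname{div}w=q$ and $\|\nabla w\|\le c\|q\|$. Let $w_1\in V_N$ be its bilinear Scott–Zhang interpolant. The quantity $[q]$ controls the cellwise gradients and the jumps of $q$. Integration by parts on each cell therefore gives $|(\operatorname{div}(w-w_1),q)|\le c\|q\|[q]$. Hence $\|q\|^2\le c\|q\|\,(|q|_*+[q])$, which proves stability.

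*Step II.* Consider the mesh of the quadrant $(0,\infty)^2$. The rational linear functionals of the pressure that involve finitely many cells form a free module of rank $\dim Q$ over the ring of rational polynomials in two variables. The variables act by translation.

Let $\mathfrak M$ be the span of the functionals $q\mapsto(\operatorname{div}\phi,q)$, where $\phi$ runs over the basis functions attached to interior entities. It is a submodule. It is generated by the finitely many functionals that come from the corner cell, its two inner edges and its inner vertex.

Choose a finite set $\mathcal F$ of functionals whose common vanishing says that $q$ is constant on the $2\times2$ block at the corner. Whether $\mathcal F\subset\mathfrak M$ can be decided with Gröbner bases [8, Chapter 5]. Perform this test for all four orientations of the quadrant.

Suppose that one test fails. Then for every $M\geq2$ some member of $\mathcal F$ is not a combination of the equations that define $K_M$. Hence $K_M$ contains a nonconstant pressure.

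Suppose that all four tests succeed. The resulting identities involve only basis functions interior to some $M_0\times M_0$ corner block, with $M_0\geq2$. Every $2\times2$ block of $\Omega_{2M_0}$ lies at a corner of an $M_0\times M_0$ block contained in $\Omega_{2M_0}$. Thus each $q\in K_{2M_0}$ is constant on every $2\times2$ block, and so is constant.

By Step I, the element is stable exactly when all four tests succeed. □

### 5.2. Free-slip walls.

At a free-slip wall, normal edge functions are removed and tangential ones are kept. This difference is enough to reproduce the truncated shifts.

**Lemma 5.2.** *From a shift polynomial $Z$ one can compute an element with $V\supset\mathbb Q_2^2$ and $Q\supset\mathbb P_1$ such that, under free-slip conditions and for $N\ge2$,*
$$
\beta_N\asymp\min\{1,\sigma_{\min}(Z_N)\},\qquad \bar\beta_N\asymp\min\{1,\bar\sigma_{\min}(Z_N)\}.
$$
*Here $\bar\sigma_{\min}(0)$ is read as $\infty$.*

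*Proof.* We first rewrite $Z$ using equations on cells and edges, and then realize these equations by shape functions.

*Step I.* Index the cells by $G_N$. We use translation invariant linear expressions in cell unknowns, of three types.

* Type I is imposed on every cell and involves only that cell.
* Type N is imposed on the interior edges of one direction and involves the two adjacent cells.
* Type T is like type N, but is also imposed on boundary edges, with zero values outside the grid.

Let $a_\emptyset=y$ be the argument of $Z$. For every nonempty suffix $w=Jw'$ of a word of $Z$, introduce cell unknowns $a_w$ and $b_w$. If $J=J_1$, attach to the edge between cells $x$ and $x+e_1$ the expressions
$$
b_w(x)\quad\text{(type N)},\qquad a_w(x+e_1)-a_{w'}(x)-b_w(x)\quad\text{(type T)}.
$$

In each grid row there are $(N-1)+(N+1)$ expressions for the $2N$ unknowns $a_w(x)$ and $b_w(x)$. Given $a_{w'}$, their values determine these unknowns with bounds independent of $N$. Indeed, type N gives $b_w$ outside the last column, type T on the right wall gives $b_w$ in the last column, and the remaining type T expressions give $a_w$. When all the expressions vanish, $a_w=J_1a_{w'}$.

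Treat the other three shifts symmetrically, and add the type I expression $\sum_wZ_wa_w(x)$. Block elimination shows that the matrix $\hat Z$ of all the expressions has the form

$$
\hat Z=E\operatorname{diag}(Z,I)\,F, \tag{5.1}
$$

where $E$, $F$ and their inverses are bounded uniformly in $N$.

*Step II.* Let $(\xi,\eta)$ be coordinates on the unit cell. Let $L_k$ be the Legendre polynomials on $[0,1]$, normalized by $L_k(1)=1$, and put $g_k=L_{k+1}-L_{k-1}$. Then $g_k(0)=g_k(1)=0$, and $g_k'$ is a nonzero multiple of $L_k$.

Give each of the finitely many scalar expressions its own index $k\in\{4,7,10,\dots\}$. Define $V$ by adding the following functions to $\mathbb Q_2^2$:

| Expression | Added shape functions |
|---|---|
| type I | $\xi(1-\xi)g_k(\eta)\,e_1$ |
| type N, vertical edges | $\xi^2g_k(\eta)\,e_1$ and $(1-\xi)^2g_k(\eta)\,e_1$ |
| type T, vertical edges | $\xi^2g_k(\eta)\,e_2$ and $(1-\xi)^2g_k(\eta)\,e_2$ |

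For horizontal edges, exchange the two directions. Each pair glues to one basis function per edge. The $g_k$ are linearly independent modulo quadratics, so the element has the required local structure. The free-slip condition removes, among the added functions, exactly those of type N on the walls. The remaining ones thus correspond to the rows of $\hat Z$.

The divergence of an added shape function is a polynomial of degree at most two in one variable, times a combination of $L_{k-1},L_k,L_{k+1}$ in the other. These divergences are therefore orthogonal to $\mathbb Q_2$. Those with different indices are mutually orthogonal, and the two with the same index are independent.

For each scalar cell unknown we can consequently choose a rational polynomial $\psi$ in the span of these divergences with prescribed inner products against them. We prescribe $(\operatorname{div}\phi,\psi)$ to be the coefficient of that unknown in the expression belonging to $\phi$. Add to each $\psi$ a different $L_j(\xi)$ of sufficiently high degree. This makes the $\psi$ independent and changes none of these inner products. Let $Q$ be spanned by $\mathbb P_1$ and the $\psi$.

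Write a velocity as a piecewise biquadratic part $v_0$ plus added functions with coefficient vector $\mathbf v$. Write a pressure as a piecewise linear part $q_0$ plus added functions with coefficient vector $\mathbf q$. By orthogonality,
$$
(\operatorname{div}v,q)=(\operatorname{div}v_0,q_0)+\mathbf v^T\hat Z\mathbf q,\qquad \int q=\int q_0 .
$$
Equivalence of norms on one cell gives
$$
\|\nabla v\|^2\asymp\|\nabla v_0\|^2+\|\mathbf v\|^2,\qquad \|q\|^2\asymp\|q_0\|^2+\|\mathbf q\|^2.
$$
The $\mathbb Q_2$–$\mathbb P_1^{\rm disc}$ pair is uniformly stable with no-slip conditions [3, Chapter 8], and hence with the larger free-slip velocity space. Both assertions now follow from (5.1). □

**Theorem 5.3.** *Under free-slip conditions, no algorithm decides whether a given element is stable. This holds even for elements that contain the $\mathbb Q_2$–$\mathbb P_1^{\rm disc}$ pair and have no spurious pressure modes for any $N\ge2$. Moreover, the elements with $\liminf_N\bar\beta_N>0$ are not recursively enumerable.*

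*Proof.* Apply Lemma 5.2 to $Z$ from Lemma 4.2. The resulting element has $\beta_N>0$ for all $N\geq2$, and it is stable exactly when the machine halts. Applied to $Z'$, the lemma gives an element with $\liminf_N\bar\beta_N>0$ exactly when the machine does not halt. □

## 6. Conclusions.

No effective condition on the stencils characterizes mesh independence of the spectra produced by $\mathscr P_D$ and $\mathscr P_T$. The same is true of the convergence factor of the Uzawa-type iteration defined by $\mathscr P_T$, and of worst-case MINRES iteration counts with $\mathscr P_D$. A family can have a favorable angle on all periodic grids and on all grids up to an uncomputably large size, and still degenerate. We make no claim about GMRES iteration counts.

Two positive results mark the limits of this phenomenon. With well conditioned blocks, mesh independence can always be certified on one grid. For the Stokes elements of section 5 with no-slip walls, stability reduces to four tests of membership in a polynomial module.

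Our examples are constructed for the purpose. We have not estimated the fixed block size in Theorem 3.3, and the block size in Theorem 4.3 and the polynomial degree in Theorem 5.3 grow with the machine. It remains open how few unknowns per node suffice for undecidability.
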